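\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,bm,natbib,url}

\def\hat{\widehat}
\def\tilde{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{A Short Proof and a Correction for the Collaborative Analysis of Paired A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two A/B tests share their users, the outcomes of each test help to estimate the treatment effect of the other.
Zhang, Kang and Deng (2024) introduced collaborative estimators for this purpose.
Their main theorem, for a mixed effect model with known variances and a nonvanishing fraction of paired users, asserts that these estimators are asymptotically best linear unbiased and asymptotically normal when the design imbalances among $n$ users are $o(n)$.
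We give a short proof based on one covariance identity and on discarding a few users to balance the design.
It uses neither matrix inversion nor the Gauss--Markov theorem.
The efficiency statement is proved under the original assumptions, with a finite-sample bound on the variance ratio.
Under the Lindeberg condition implicit in the original proof, we also obtain joint normality about the means of the estimators.
Normality about the true effects, as asserted in the arXiv version, is false under $o(n)$ imbalance.
When the user effect has positive variance, we show that it holds at all parameter values exactly when the imbalances are $o(\sqrt n)$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An online platform often enrolls the same user in several experiments.
A user whose outcome is high in one of them tends to have a high outcome in the others, so a joint analysis can remove variation that separate analyses treat as noise.
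For two experiments, \citet{zkd} model this dependence by a random user effect.
Their \emph{collaborative estimators} combine contrasts of the raw outcomes with contrasts of within-user differences.
The estimators have a closed form and allow some outcomes to be missing.

The main theorem of that paper is its Proposition 2, which concerns partially paired experiments with nearly balanced and orthogonal designs.
Part (i) says that the collaborative estimators are asymptotically the best linear unbiased estimators (BLUEs), and part (ii) gives their joint normal limit.
Its Proposition 1 is the counterpart for fully paired, exactly balanced and orthogonal designs.
The proofs compute the BLUE.
They invert the covariance matrix of the outcomes, form a $4\times4$ information matrix, invert it by blocks, and compare the limiting coefficients with those of the collaborative estimators.
Central limit theorems in dimensions four and six then give normality.
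Our aim is to reach the conclusions without computing the BLUE.

\subsection{Related Literature}

The model is a pair of seemingly unrelated regressions \citep{zellner62}.
Such systems were studied with orthogonal regressors by \citet{zellner63} and with unequal numbers of observations by \citet{schmidt}.
Subtracting a multiple of a correlated outcome is covariance adjustment \citep{rao67}, which is familiar in online experiments from \citet{deng}; \citet{guo} treat repeated measures designs.
The closest later work is \citet{fisher}, who consider several fully observed experiments with covariates.
Their Theorem 2 contains, for complete data, the variance lower bound used below.
Their analysis also rests on generalized least squares and block inversion.

The tools we use are classical.
Lemma \ref{lem:cov} is a linear-model form of the score identity behind the Cram\'er--Rao inequality \citep{rao45}.
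Its consequence that the variance of a difference is a difference of variances is the usual argument for efficient estimators; see, for example, \citet{hausman}.
Setting data aside to equalize cell sizes is an old device in the analysis of variance \citep[Chapter 8]{searle}.
The form \eqref{eq:coe} of the estimators appears in Appendix A.2 of \citet{zkd}.

\subsection{Our Contribution and Paper Outline}

Our contribution is to combine these tools so as to trap the variance of the BLUE between two explicit numbers.
The lower one is the variance of the collaborative estimator.
The upper one is the variance of the same estimator on an exactly balanced subsample.
The proof consists of a scalar covariance calculation, a count of users and one bivariate central limit theorem.
It covers the fully and partially paired cases together, with known variances as in the original.

One assertion of \citet{zkd} cannot be proved as printed.
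Their Proposition 2(ii) centers the estimators at the true effects, but their assumptions permit a bias larger than the standard error.
We prove the limit with the correct centering, give a counterexample to the printed statement, and determine exactly when that statement is true.
All numbering and corrections refer to the arXiv version of July 2024; we have not compared them with the full journal text.

Section \ref{sec:exact} gives the covariance identity and settles exactly balanced designs.
Section \ref{sec:near} states the main result, Section \ref{sec:sharp} examines its conditions, and Section \ref{sec:con} closes with a discussion.
The Appendix contains all proofs.

\section{Analysis of Exactly Balanced Paired A/B Tests}\label{sec:exact}

For users $i=1,\ldots,n$ and experiments $k=1,2$, let
\begin{equation}\label{eq:model}
y_{i,k}=\alpha_k+x_{i,k}\beta_k+u_i+\epsilon_{i,k},\qquad x_{i,k}\in\{-1,1\}.
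\end{equation}
The intercepts $\alpha_k$ and treatment effects $\beta_k$ are unknown.
The variables $u_i$ and $\epsilon_{i,k}$ are mutually independent, with mean zero and known variances $\tau^2$ and $\sigma_k^2$.
None of these parameters depends on $n$.
The two outcomes of a user are assumed to have a nonsingular covariance matrix, that is,
\[
\Delta=(\tau^2+\sigma_1^2)(\tau^2+\sigma_2^2)-\tau^4>0 .
\]

Let $I_0$ be the set of users with both outcomes observed, and $I_k$ the set with only outcome $k$ observed.
Their sizes are $n_0\ge1$ and $n_k\ge0$, and any other users contribute no data.
The fully paired case is $n_0=n$.
As in the original proofs, these sets and the designs are treated as fixed.
If they are random and independent of the $u_i$ and $\epsilon_{i,k}$, our statements are conditional on them.

A \emph{linear statistic} is a linear combination of the observed outcomes with known, nonrandom coefficients.
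The BLUE of $\beta_k$ is the linear statistic of least variance among those whose mean is $\beta_k$ at every value of $(\alpha_1,\alpha_2,\beta_1,\beta_2)$.

\subsection{The Estimators and a Covariance Identity}

Throughout, $\ell=3-k$ denotes the other experiment. Put
\[
a_k=\frac{\tau^2+\sigma_\ell^2}{\Delta},\qquad
b_k=\frac1{\tau^2+\sigma_k^2},\qquad
h=\frac{\tau^2}{\Delta},\qquad
W_k=a_kn_0+b_kn_k .
\]
The definition of $\Delta$ gives $0<b_k\le a_k$, so that $a_kn_0\le W_k\le a_kn$.
The collaborative estimators are
\begin{equation}\label{eq:coe}
\hat\beta^c_k=\frac1{W_k}\sum_{i\in I_0\cup I_k}x_{i,k}\,g_{i,k},
\qquad
g_{i,k}=\begin{cases}a_ky_{i,k}-h\,y_{i,\ell},& i\in I_0,\\ b_ky_{i,k},& i\in I_k.\end{cases}
\end{equation}

\noindent\emph{Remark 1.}
For $i\in I_0$ we have $g_{i,k}=\{\tau^2(y_{i,k}-y_{i,\ell})+\sigma_\ell^2y_{i,k}\}/\Delta$.
Hence \eqref{eq:coe} agrees with equations (9), (14) and (16) of \citet{zkd}.
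In their (16), the difference must be read as $y_{i,2}-y_{i,1}$, which is the sign used in their appendix.

\medskip
The departure of the designs from balance and orthogonality is measured by five sums,
\[
P_k=\sum_{i\in I_0}x_{i,k},\qquad Q_k=\sum_{i\in I_k}x_{i,k}\quad(k=1,2),\qquad R=\sum_{i\in I_0}x_{i,1}x_{i,2}.
\]
We call the largest of their absolute values the \emph{imbalance} and denote it by $D$.
Taking expectations in \eqref{eq:coe} and using $x_{i,k}^2=1$ gives
\begin{equation}\label{eq:mean}
\E\hat\beta^c_k=\beta_k+\frac{(a_kP_k+b_kQ_k)\alpha_k-hP_k\alpha_\ell-hR\beta_\ell}{W_k}.
\end{equation}
The next lemma lets us read every second moment we need from a first moment.

\begin{lemma}\label{lem:cov}
Under model \eqref{eq:model}, for every design and every linear statistic $L$,
\begin{equation}\label{eq:identity}
\Cov(\hat\beta^c_k,L)=\frac1{W_k}\,\frac{\partial\,\E L}{\partial\beta_k}.
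\end{equation}
In particular,
\begin{equation}\label{eq:var}
\Var(\hat\beta^c_k)=\frac1{W_k},\qquad \Cov(\hat\beta^c_1,\hat\beta^c_2)=-\frac{hR}{W_1W_2},
\end{equation}
and every linear unbiased estimator $L$ of $\beta_k$ satisfies
\begin{equation}\label{eq:pyth}
\Var(L)=\frac1{W_k}+\Var(L-\hat\beta^c_k).
\end{equation}
\end{lemma}

\subsection{Properties under Exact Balance and Orthogonality}

By \eqref{eq:pyth}, no linear unbiased estimator has a smaller variance than $\hat\beta^c_k$, whatever the design.
Only bias can prevent $\hat\beta^c_k$ from being the BLUE.

\begin{proposition}\label{prop:exact}
Under model \eqref{eq:model} with known variances, suppose that $D=0$. Then:
\begin{itemize}
\item[(i)] $\hat\beta^c_k$ is the unique BLUE of $\beta_k$ for $k=1,2$;
\item[(ii)] $\hat\beta^c_1$ and $\hat\beta^c_2$ have covariance zero.
\end{itemize}
\end{proposition}
Appendix \ref{app:one} proves the lemma and the proposition.
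Full pairing is not required.
The normal limit for these designs is the case $D=0$ of Proposition \ref{prop:main}(ii) below.

\section{Analysis of Nearly Balanced Paired A/B Tests}\label{sec:near}

We now let $n\to\infty$ along a sequence of designs and missingness patterns.

\begin{assumption}\label{ass:n}
The paired users form a nonvanishing fraction of the sample: $\liminf n_0/n>0$.
\end{assumption}
This follows from Assumption 2 of \citet{zkd}, which also requires each $n_j/n$ to have a limit $r_j$.
It makes $W_1$ and $W_2$ of exact order $n$.

\begin{assumption}\label{ass:near}
The imbalance satisfies $D=o(n)$.
\end{assumption}
This is their Assumption 3.
The last assumption is used only for normal limits.
Let $\bm e_i$ be the vector of the errors $u_i+\epsilon_{i,k}$ in the observed outcomes of user $i$, with $\bm e_i=\bm 0$ if there are none.

\begin{assumption}\label{ass:lind}
For every $\eta>0$,
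\[
\frac1n\sum_{i=1}^n\E\left[\|\bm e_i\|^2\,\mathbf 1\{\|\bm e_i\|>\eta\sqrt n\}\right]\to0 .
\]
\end{assumption}
This is the Lindeberg condition, which \citet{zkd} use tacitly when they apply the Lindeberg--Feller theorem.
By dominated convergence, it holds whenever the triples $(u_i,\epsilon_{i,1},\epsilon_{i,2})$ have one common law.
No moment beyond the second is needed.

To pass from exact to approximate balance, we \emph{trim} the sample.
Split $I_0$ into four groups according to $(x_{i,1},x_{i,2})$, and cut each group down to the size of the smallest.
Do the same with the two groups of $I_k$ defined by $x_{i,k}$, for $k=1,2$.
In each group keep the users with the lowest indices.
The retained sample has imbalance zero.
We write $\tilde\beta_k$ for the estimator \eqref{eq:coe} computed from it, and use it as a competitor for the BLUE.

Finally, let $\bm Z=(Z_1,Z_2)^\top$ be the vector of standardized estimation errors,
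\[
Z_k=\frac{\hat\beta^c_k-\beta_k}{\sqrt{\Var(\hat\beta^c_k)}}=\sqrt{W_k}\,(\hat\beta^c_k-\beta_k).
\]

\begin{proposition}\label{prop:main}
Consider model \eqref{eq:model} with known variances.
\begin{itemize}
\item[(i)] If $4D<n_0$, the BLUE $\hat\beta^*_k$ of $\beta_k$ exists, and
\begin{equation}\label{eq:ratio}
1-\frac{4D}{n_0}\le\frac{\Var(\hat\beta^c_k)}{\Var(\hat\beta^*_k)}\le1 .
\end{equation}
Under Assumptions \ref{ass:n}--\ref{ass:near}, $\hat\beta^c_k$ is asymptotically the BLUE, in the sense that this ratio tends to one and
\[
\E\hat\beta^c_k\to\beta_k,\qquad n\Var(\hat\beta^c_k-\hat\beta^*_k)\to0 .
\]
\item[(ii)] Under Assumptions \ref{ass:n}--\ref{ass:lind},
\[
\bm Z-\E\bm Z\xrightarrow{d}\mathcal N_2(\bm 0_2,\bm I_2).
\]
If also $D=o(\sqrt n)$, then $\bm Z\xrightarrow{d}\mathcal N_2(\bm 0_2,\bm I_2)$.
\end{itemize}
\end{proposition}
Appendix \ref{app:two} gives the proof.

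Part (i) contains both facts that \citet{zkd} establish for their Proposition 2(i).
First, $\hat\beta^c_k-\hat\beta^*_k\to0$, here in mean square.
Second, if $n_j/n\to r_j$, then $n$ times the covariance matrix of the two BLUEs tends to the diagonal matrix with entries $1/(a_kr_0+b_kr_k)$.
Indeed, \eqref{eq:var} gives this limit for the collaborative estimators, and the Cauchy--Schwarz inequality transfers it because $n\Var(\hat\beta^c_k-\hat\beta^*_k)\to0$.

\section{Sharpness of the Conditions}\label{sec:sharp}

\subsection{The Rate of Imbalance}

Proposition 2(ii) of \citet{zkd} asserts that $\bm Z$ itself has a standard normal limit when $D=o(n)$.
Its proof drops bias terms that are $o(1)$ after multiplying them by $\sqrt n$.
The following example shows that these terms can dominate.

\paragraph{Counterexample:}
Take normal $u_i$ and $\epsilon_{i,k}$, with $\tau^2=\sigma_k^2=1$ and $\alpha_k=\beta_k=1$.
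Then $a_k=2/3$, $b_k=1/2$ and $h=1/3$.
For large $n$, put $d=\lfloor n^{2/3}\rfloor$ and $m=\lfloor(n-3d)/4\rfloor$.
Let $I_0$ contain $m$ users at each of the four level combinations and $d$ further users at $(1,1)$.
Let $I_1$ and $I_2$ each contain $d$ users, all at level $1$.
All five design sums equal $d=o(n)$, and $(r_0,r_1,r_2)=(1,0,0)$, so every assumption of the printed statement holds.
However, \eqref{eq:mean} shows that $Z_1$ is normal with variance one and mean
\[
\frac{d}{2\sqrt{W_1}}\sim\sqrt{3/8}\;n^{1/6}\to\infty .
\]

The next result shows that the rate in Proposition \ref{prop:main}(ii) cannot be improved.
It also shows that trimming restores the printed conclusion under $D=o(n)$.

\begin{proposition}\label{prop:sharp}
Under model \eqref{eq:model} with known variances and Assumptions \ref{ass:n}--\ref{ass:lind}:
\begin{itemize}
\item[(i)] $\bm Z\xrightarrow{d}\mathcal N_2(\bm 0_2,\bm I_2)$ if and only if $\E\bm Z\to\bm 0_2$.
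When $\tau^2>0$, this occurs at every $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ if and only if $D=o(\sqrt n)$.
\item[(ii)] If $(L_1,L_2)$ is either $(\tilde\beta_1,\tilde\beta_2)$ or $(\hat\beta^*_1,\hat\beta^*_2)$, then
\[
\left(\frac{L_1-\beta_1}{\sqrt{\Var(L_1)}},\frac{L_2-\beta_2}{\sqrt{\Var(L_2)}}\right)^\top\xrightarrow{d}\mathcal N_2(\bm 0_2,\bm I_2).
\]
\end{itemize}
\end{proposition}
The proof, in Appendix \ref{app:three}, is not needed for the earlier propositions.

\subsection{The Tails of the Errors}

Assumption \ref{ass:lind} cannot simply be omitted when the error laws vary between users.
Let each of $u_i$, $\epsilon_{i,1}$ and $\epsilon_{i,2}$ take the values $\pm2^i$ with probability $4^{-i}/2$ each, and be zero otherwise.
All have mean zero and variance one.
By the Borel--Cantelli lemma, almost surely only finitely many are nonzero.
Under Assumption \ref{ass:n} it follows that $\bm Z-\E\bm Z\to\bm 0_2$ almost surely, even if $D=0$.

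\section{Conclusion and Discussion}\label{sec:con}

With known variances, the collaborative estimator has variance at most that of any linear unbiased estimator, and it is unbiased when the imbalance is zero.
Under Assumptions \ref{ass:n}--\ref{ass:near}, zero imbalance is reached by discarding a vanishing fraction of the data.
These facts account for its asymptotic efficiency.

That efficiency is a statement about variance.
The mean squared error of $\hat\beta^c_k$ is $\{1+(\E Z_k)^2\}/W_k$, so the bias matters both for accuracy and for confidence intervals.
The distinction arises in ordinary designs, since assignment by independent fair coins gives $P_1$ a standard deviation of $\sqrt{n_0}$.
Like the propositions of \citet{zkd}, ours do not cover estimated variance components or missingness that depends on the outcomes.

\appendix
\section{Appendix}

\subsection{Proofs of Lemma \ref{lem:cov} and Proposition \ref{prop:exact}}\label{app:one}

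For $i\in I_0$,
\[
\Cov(g_{i,k},y_{i,k})=a_k(\tau^2+\sigma_k^2)-h\tau^2=1,\qquad
\Cov(g_{i,k},y_{i,\ell})=a_k\tau^2-h(\tau^2+\sigma_\ell^2)=0 .
\]
For $i\in I_k$, likewise, $\Cov(g_{i,k},y_{i,k})=b_k(\tau^2+\sigma_k^2)=1$.
Different users are independent.
Thus both sides of \eqref{eq:identity} equal $x_{i,k}/W_k$ when $L$ is an observed $y_{i,k}$, and both vanish when $L$ is an observed $y_{i,\ell}$.
By linearity, \eqref{eq:identity} holds for every $L$.

Taking $L=\hat\beta^c_k$ and $L=\hat\beta^c_\ell$, whose means are given by \eqref{eq:mean}, yields \eqref{eq:var}.
If $L$ is unbiased for $\beta_k$, then $\Cov(\hat\beta^c_k,L)=1/W_k=\Var(\hat\beta^c_k)$.
So $\hat\beta^c_k$ is uncorrelated with $L-\hat\beta^c_k$, which gives \eqref{eq:pyth} and proves the lemma.

If $D=0$, then $\hat\beta^c_k$ is unbiased by \eqref{eq:mean} and has least variance by \eqref{eq:pyth}.
An unbiased $L$ with the same variance has $\Var(L-\hat\beta^c_k)=0$, and so equals $\hat\beta^c_k$.
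The covariance in \eqref{eq:var} vanishes because $R=0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:main}}\label{app:two}

\paragraph{Part (i):}
For $s,t\in\{-1,1\}$, the number of users in $I_0$ with levels $(s,t)$ is
\[
\frac14\sum_{i\in I_0}(1+sx_{i,1})(1+tx_{i,2})=\frac{n_0+sP_1+tP_2+stR}{4}\ge\frac{n_0-3D}{4}.
\]
The number in $I_k$ with level $s$ is $(n_k+sQ_k)/2\ge(n_k-D)/2$.
Trimming therefore removes at most $3D$ users from $I_0$ and at most $D$ from $I_k$.
By \eqref{eq:mean} and \eqref{eq:var} for the retained sample, $\tilde\beta_k$ is unbiased with variance $1/\tilde W_k$, where
\[
\tilde W_k\ge W_k-(3a_k+b_k)D\ge W_k\,(1-4D/n_0)>0 .
\]
The second inequality uses $b_k\le a_k\le W_k/n_0$.

The linear unbiased estimators of $\beta_k$ thus form a nonempty affine space.
Variance is a positive definite quadratic form in their coefficients, so it has a unique minimizer $\hat\beta^*_k$ there.
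Using \eqref{eq:pyth} for the first inequality, we obtain
\begin{equation}\label{eq:sandwich}
1\le W_k\Var(\hat\beta^*_k)\le W_k\Var(\tilde\beta_k)\le\frac1{1-4D/n_0},
\end{equation}
which gives \eqref{eq:ratio}.
Under Assumptions \ref{ass:n}--\ref{ass:near}, the right side tends to one and $W_k$ is of exact order $n$.
Hence $n\Var(\hat\beta^c_k-\hat\beta^*_k)\to0$ by \eqref{eq:pyth}, and the bias in \eqref{eq:mean} is $O(D/n)=o(1)$.

\paragraph{Part (ii):}
We use the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv}.
It states that if, for each $n$, the vectors $\bm\xi_{n,1},\ldots,\bm\xi_{n,n}$ are independent with mean zero, the covariance matrix of their sum tends to $\bm\Sigma$, and
$\sum_i\E[\|\bm\xi_{n,i}\|^2\mathbf 1\{\|\bm\xi_{n,i}\|>\eta\}]\to0$ for every $\eta>0$,
then their sum converges in distribution to $\mathcal N(\bm 0,\bm\Sigma)$.

By \eqref{eq:coe}, $\bm Z-\E\bm Z=\sum_i\bm\xi_{n,i}$, where the $k$-th coordinate of $\bm\xi_{n,i}$ is $x_{i,k}(g_{i,k}-\E g_{i,k})/\sqrt{W_k}$ for $i\in I_0\cup I_k$ and zero otherwise.
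These vectors are independent with mean zero, and $\|\bm\xi_{n,i}\|\le C\|\bm e_i\|/\sqrt n$ for a constant $C$ free of $i$ and $n$.
Assumption \ref{ass:lind}, with $\eta/C$ in place of $\eta$, therefore gives the tail condition.
By \eqref{eq:var}, each $Z_k$ has variance one and $\Cov(Z_1,Z_2)=-hR/\sqrt{W_1W_2}\to0$.
The theorem applies with $\bm\Sigma=\bm I_2$.
Finally, \eqref{eq:mean} gives $\E\bm Z=O(D/\sqrt n)$, which tends to zero when $D=o(\sqrt n)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:three}

\paragraph{Part (i):}
Both sufficiency claims follow from Proposition \ref{prop:main}(ii).
Conversely, suppose that $\E Z_k\ge\delta>0$ along a subsequence.
Along it,
\[
\Pr(Z_k\le0)\le\Pr(Z_k-\E Z_k\le-\delta)\to\Phi(-\delta)<1/2,
\]
where $\Phi$ is the standard normal distribution function.
So $Z_k$ has no standard normal limit, and the case $\E Z_k\le-\delta$ is symmetric.

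Now let $\E\bm Z\to\bm 0_2$ at every parameter value.
In \eqref{eq:mean}, set $\alpha_\ell$, $\beta_\ell$ and $\alpha_k$ in turn equal to one, with the other mean parameters zero.
This shows that $hP_k$, $hR$ and $a_kP_k+b_kQ_k$ are $o(\sqrt n)$ for $k=1,2$.
If $\tau^2>0$, then $h>0$, and it follows that $D=o(\sqrt n)$.

\paragraph{Part (ii):}
For either choice, $L_k$ is unbiased, and $W_k\Var(L_k)\to1$ by \eqref{eq:sandwich}.
The difference $\sqrt{W_k}(L_k-\beta_k)-(Z_k-\E Z_k)$ has mean zero.
By \eqref{eq:pyth}, its variance is $W_k\Var(L_k)-1\to0$.
Proposition \ref{prop:main}(ii) and Slutsky's lemma give the stated limit. \hfill$\square$

\end{document}
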